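# Sharp complexity of asymmetric interior point continuous trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Liao and Sun replaced the centering condition $x_iz_i=\mu w_i$ of linearly constrained convex programming by $x_i^{\gamma_1}z_i^{\gamma_2}=\mu w_i$. For $\gamma_1<\gamma_2$, the resulting trajectory converges without strict complementarity or analyticity. We determine the worst-case cost of following it. Fix $\gamma_1\ne\gamma_2$, let $r=|\gamma_1-\gamma_2|/\min(\gamma_1,\gamma_2)$, and suppose that the duality gap at a centered starting point is to be reduced by a sufficiently small factor $\epsilon$. For smooth convex programs with $n\ge3$ variables, the worst-case length of the trajectory in logarithmic coordinates is $\Theta(\sqrt n\,(n/\epsilon)^{r/2})$. For convex quadratic programs, a Newton method follows the trajectory in $O(\sqrt n\,(n/\epsilon)^{r/2})$ steps. If $n\ge2(1+r)\log_2(n/\epsilon)$, there is a linear program of polynomial encoding length on which every method that stays in a neighborhood of fixed width needs this many straight steps, up to a constant factor. In this range, the inverse barrier path has complexity $\Theta(n/\sqrt\epsilon)$. Corresponding bounds are given for weighted trajectories through noncentered starting points.

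**Keywords:** continuous trajectory, interior point method, inverse barrier, iteration complexity, lower bound

**AMS Subject Classification:** 90C05, 90C25, 90C51, 90C60

## 1. Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad Ax=b,\quad x\ge0,\tag{P}$$

where $f\in C^3(R^n)$ is convex and $A$ has full row rank. The set of strictly feasible primal-dual points,

$$\mathcal F^0=\{(x,y,z)\mid Ax=b,\ A^Ty+z=\nabla f(x),\ x>0,\ z>0\},$$

is assumed to be nonempty. The duality gap at such a point is $x^Tz$.

For exponents $\gamma_1,\gamma_2>0$, Qian, Liao and Sun [1] studied three ordinary differential equation (ODE) systems built on the equations $x_i^{\gamma_1}z_i^{\gamma_2}=\mu w_i$; see also [2]. Their extended primal-dual affine scaling system is

$$\begin{cases}-\nabla^2f(x)\dot x+A^T\dot y+\dot z=0,\qquad A\dot x=0,\\ \gamma_1X^{-1}\dot x+\gamma_2Z^{-1}\dot z=-e,\\ (x(0),y(0),z(0))=(x^0,y^0,z^0)\in\mathcal F^0,\end{cases}\tag{1}$$

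where $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^T$. The other two systems trace the same curve, or its primal part, when their parameters are matched to the initial point.

Unequal exponents have a clear benefit. If $\gamma_1<\gamma_2$, the trajectory converges with no further assumption on $f$ [1, Theorem 3.3], whereas central paths of smooth convex problems can be badly behaved [3, 4]. The construction of algorithms from these trajectories is proposed in [1]. We ask what the asymmetry costs such an algorithm.

For $\gamma_1=\gamma_2$ and a centered start, $O(\sqrt n\log(1/\epsilon))$ Newton steps reduce the gap of a linear program by the factor $\epsilon$ [5]. Lower bounds for the logarithmic barrier were given by Todd and Ye [6] and by Deza, Nematollahi and Terlaky [7]. The exponential lower bounds in [8, 9, 10] concern self-concordant barriers and use data of exponential encoding length.

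For $\gamma_1>\gamma_2$, the trajectory is the path of a barrier $\sum_iw_ix_i^{-r}$, and $r=1$ gives the classical inverse barrier [11]. The closest earlier work is that of den Hertog, Roos and Terlaky [12]. They analyzed Newton's method along these paths in linear programming and obtained upper bounds that are not polynomial in the input length. Such bounds leave open whether the loss comes from the algorithm, from its analysis, or from the path itself. We know of no published matching lower bound.

We show that the loss comes from the path, and we find its exact order. Put

$$p=\frac{\max(\gamma_1,\gamma_2)}{\min(\gamma_1,\gamma_2)},\quad r=p-1,\quad g_0=(x^0)^Tz^0,\quad \chi=\frac{g_0}{\min_ix_i^0z_i^0},\quad \Phi=\sqrt\chi\Big(\frac\chi\epsilon\Big)^{r/2}.$$

Then $\chi\ge n$, with equality exactly when the start is *centered*, that is, when all $x_i^0z_i^0$ are equal. For fixed $\gamma_1\ne\gamma_2$ and small $\epsilon$, we prove the following about reaching the gap $\epsilon g_0$.

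- The trajectory has length $O(\Phi)$ in logarithmic coordinates. If $f$ is quadratic, $O(\Phi)$ Newton steps suffice to follow it.
- For every $n\ge3$ and $\chi\ge n$, there is a $C^\infty$ convex objective for which the length is $\Omega(\Phi)$.
- For integers $\chi\ge n\ge2p\log_2(\chi/\epsilon)$, there is a linear program on which every continuous curve in a neighborhood of fixed width oscillates $\Omega(\Phi)$ times.

The upper bounds adapt the usual analysis of weighted paths [13], and no novelty is claimed for their order of growth in the setting of [12]. The main contribution is the two lower bounds.

Multiplying both exponents by a constant only rescales time in (1), so we assume throughout that $\max(\gamma_1,\gamma_2)=1$. We write

$$q_i=(x_i/x_i^0)^{\gamma_1}(z_i/z_i^0)^{\gamma_2},\qquad \mathcal N(\theta)=\{(x,y,z)\in\mathcal F^0\mid \max_iq_i\le\theta\min_iq_i\}.$$

The *length* of a curve in $\mathcal F^0$ is the Euclidean length of $(\ln x,\ln z)$, which is the primal-dual length of Nesterov and Todd [14]. Logarithms of vectors are taken componentwise.

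Section 2 proves the upper bounds. Sections 3 and 4 prove the lower bounds for smooth convex programs and for linear programs, respectively. Section 5 concludes.

## 2. Upper bounds

### 2.1. Properties of the continuous trajectory

We use the following result from [1].

**Theorem 2.1** ([1, Section 3]). *For every initial point in $\mathcal F^0$, system (1) has a unique solution on $[0,+\infty)$. It stays in $\mathcal F^0$, and $x_i(t)^{\gamma_1}z_i(t)^{\gamma_2}=\exp(-t)\,x_i(0)^{\gamma_1}z_i(0)^{\gamma_2}$ for all $i$.*

Thus the trajectory through $(x^0,y^0,z^0)$ satisfies $q=\lambda e$ with $\lambda=\exp(-t)$. These equations determine the point of $\mathcal F^0$ uniquely, because they are the optimality conditions for $f$ plus a strictly convex separable function.

**Lemma 2.2.** *Let $(x,y,z)\in\mathcal F^0$, $A\Delta x=0$ and $A^T\Delta y+\Delta z=\nabla^2f(x)\Delta x$. Put $v=Xz$, $u=X^{-1}\Delta x$, $s=Z^{-1}\Delta z$ and $\rho=\gamma_1u+\gamma_2s$. Then*

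$$\sum_iv_i(u_i^2+s_i^2)\le p^2\sum_iv_i\rho_i^2.\tag{2}$$

*Moreover, every solution of (1) satisfies $\frac d{dt}x^Tz\le-x^Tz$.*

*Proof.* We have $\sum_iv_iu_is_i=\Delta x^T\nabla^2f(x)\Delta x\ge0$ and

$$\rho_i^2=\gamma_1^2u_i^2+\gamma_2^2s_i^2+2\gamma_1\gamma_2u_is_i,\qquad \rho_i(u_i+s_i)=\gamma_1u_i^2+\gamma_2s_i^2+(\gamma_1+\gamma_2)u_is_i.$$

Since $1/p\le\gamma_1,\gamma_2\le1$, the first identity gives (2), and the two together give $\sum_iv_i\rho_i(u_i+s_i)\ge\sum_iv_i\rho_i^2$. For the tangent of a solution of (1) we have $\rho=-e$, and this is the last assertion. □

The next lemma bounds how unequal the products $x_iz_i$ can become. Let $C=2^{p+1}3^{p^2}$.

**Lemma 2.3.** *Let $(x,y,z)\in\mathcal F^0$ and $0<\lambda\le1$, and suppose that $\lambda/2\le q_i\le2\lambda$ for all $i$. Then*

$$x^Tz\le C\lambda g_0,\qquad \frac{x^Tz}{\min_ix_iz_i}\le C\chi^p\lambda^{-r}.$$

*Proof.* Put $\bar x_i=x_i/x_i^0$, $\bar z_i=z_i/z_i^0$ and $w_i=x_i^0z_i^0/g_0$. Then $\sum_iw_i=1$ and $w_i\ge1/\chi$. Convexity of $f$ gives $(x-x^0)^T(z-z^0)\ge0$, that is,

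$$S:=\sum_iw_i(\bar x_i+\bar z_i)\le1+x^Tz/g_0.$$

The rest of the argument is symmetric in $x$ and $z$, so assume $q_i=\bar x_i\bar z_i^{1/p}$. By Jensen's inequality,

$$x^Tz/g_0=\sum_iw_iq_i\bar z_i^{r/p}\le2\lambda S^{r/p}.$$

Hence $S\le1+2S^{r/p}$, which implies $S\le3^p$ and $x^Tz\le2\cdot3^r\lambda g_0$. Also $\bar x_i\le3^p/w_i$, so

$$x_iz_i/g_0=w_iq_i^p\bar x_i^{-r}\ge3^{-pr}\big(\lambda/(2\chi)\big)^p.$$

Both assertions follow. □

### 2.2. Length of the continuous trajectory

For $0<\epsilon<1$, let $\ell(\epsilon)$ be the length of the trajectory up to the time at which $x^Tz=\epsilon g_0$. Define

$$\Psi(\epsilon)=\chi^{p/2}\int_0^{\ln(1/\epsilon)}\exp(rt/2)\,dt.$$

Then $\Psi(\epsilon)\le2\Phi/r$ if $r>0$, and $\Psi(\epsilon)=\sqrt\chi\ln(1/\epsilon)$ if $r=0$.

**Theorem 2.4.** *For every problem (P) and every initial point in $\mathcal F^0$, we have $\ell(\epsilon)\le p\sqrt C\,\Psi(\epsilon)$.*

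*Proof.* By Lemma 2.2, the gap $\epsilon g_0$ is reached by time $\ln(1/\epsilon)$. By (2) with $\rho=-e$ and Lemma 2.3, the squared speed at time $t$ is at most $p^2x^Tz/\min_ix_iz_i\le p^2C\chi^p\exp(rt)$. □

### 2.3. A Newton discretization

Let $f$ be convex quadratic, possibly linear. Put $\beta=1/(16p^2)$ and, for $v>0$,

$$\|u\|_v=\Big(\sum_iv_iu_i^2\Big/\min_iv_i\Big)^{1/2}\ge\|u\|_\infty.$$

Start at $(x^0,y^0,z^0)$ with $t=0$. In each iteration, set $v=Xz$ and $t^+=t+\beta/\|e\|_v$, solve

$$\begin{cases}-\nabla^2f\,\Delta x+A^T\Delta y+\Delta z=0,\qquad A\Delta x=0,\\ \gamma_1X^{-1}\Delta x+\gamma_2Z^{-1}\Delta z=-t^+e-\ln q,\end{cases}$$

take the full step, and replace $t$ by $t^+$. The linear system is nonsingular by (2) and the rank assumption on $A$.

**Theorem 2.5.** *For convex quadratic $f$, the segments joining consecutive iterates lie in $\mathcal N(2)$. A gap of at most $\epsilon g_0$ is reached within $1+16p^2\sqrt C\,\Psi(\epsilon/C)$ iterations.*

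*Proof.* We show by induction that $\|te+\ln q\|_v\le\beta$. This holds initially. If it holds at an iterate, then $\|\rho\|_v\le2\beta$ in the notation of Lemma 2.2, and (2) gives

$$\|u\|_v^2+\|s\|_v^2\le4p^2\beta^2=\beta/4.$$

In particular, $|u_i|,|s_i|\le1/8$. As $\nabla f$ is affine, the whole step stays in $\mathcal F^0$.

Since $|\ln(1+a)-a|\le a^2$ for $|a|\le1/2$, the new point satisfies $|t^++\ln q_i^+|\le u_i^2+s_i^2$. Therefore $\|t^+e+\ln q^+\|_v\le\beta/4$. Moreover, $(7/8)^2\le v_i^+/v_i\le(9/8)^2$, so $\|\cdot\|_{v^+}\le\frac97\|\cdot\|_v$. This completes the induction.

Along the segment, $|t+\ln q_i|\le\beta+2\ln(8/7)<\frac12\ln2$, so the segment lies in $\mathcal N(2)$.

Lemma 2.3 applies to every iterate with $\lambda=\exp(-t)$. Its first inequality shows that the gap is at most $\epsilon g_0$ once $t\ge\ln(C/\epsilon)$. Its second inequality gives $\chi^{p/2}\int_t^{t^+}\exp(r\tau/2)\,d\tau\ge\beta/\sqrt C$. Summing over the iterations proves the bound. □

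## 3. The lower bound for smooth convex programs

Theorem 2.4 is sharp in every dimension $n\ge3$. The construction makes one variable of order $\epsilon$ and another of order $\chi$. Their complementarity products then differ by a factor of order $\Phi^2$, which allows the first variable to drive about $\Phi$ oscillations of the second. Adding an oscillating term to a convex function in order to bend a central path is an idea used in [3].

**Theorem 3.1.** *Let $\gamma_1\ne\gamma_2$. There is $c>0$, depending only on $p$, with the following property. Whenever $3\le n\le\chi$ and $0<\epsilon\le2^{-17}$, some problem (P) with $n$ variables and $f\in C^\infty(R^n)$ has an initial point with the given value of $\chi$ for which $\ell(\epsilon)\ge c\,\Phi-1$.*

*Proof.* We first take $\gamma_1=1$, $\gamma_2=1/p$, two variables $(u,w)$, and no equality constraint. Put

$$\xi=2^{13}\epsilon\le\tfrac1{16},\qquad \omega^2=2^{-p-6}\chi^p\xi^{-r},\qquad \kappa=\frac{\chi\xi}{200\,\omega^2}.$$

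The ratio $\omega/\Phi$ depends only on $p$. We prove $\ell(\epsilon)\ge\omega/(64\pi)-1$, so we may assume $\omega\ge1$.

*The objective.* Let $\psi(h)=\sqrt{1+h^2}$ and $\phi(h)=\psi''(h)\sin\omega h$. From $|\psi'''|\le\frac32\psi''$ and $|\psi''''|\le3\psi''$ we get

$$|\phi|\le1,\qquad|\phi'|\le3\omega^2,\qquad|\phi''|\le7\omega^2\psi''.$$

With $h=u/\xi$ and $W=64w/\chi-3$, define

$$F_1=\frac\chi8u+\kappa\big[\psi(W-\phi(h))+8\omega^2\psi(h)\big],\qquad F_0=\frac\chi4+(\chi-1)(u-1)+(w-1).$$

The Hessian of the bracket in $(h,W)$ is a positive semidefinite rank one matrix, plus the number $8\omega^2\psi''(h)-\psi'(W-\phi(h))\phi''(h)\ge0$ in the $(h,h)$ position. Hence $F_1$ is convex. Furthermore,

$$\Big|\partial_uF_1-\frac\chi8\Big|\le\frac{11\kappa\omega^2}\xi\le\frac\chi{16},\qquad F_1(1,1)\le\frac\chi8+\frac{\chi\xi}{200}\Big(29+\frac8\xi\Big)<\frac\chi5.\tag{3}$$

Choose a $C^\infty$ convex function $\vartheta$ with $\vartheta(s)=|s|$ for $|s|\ge\chi/20$. The smoothed maximum $F=\frac12\big(F_0+F_1+\vartheta(F_0-F_1)\big)$ is convex and $C^\infty$, and it equals $F_0$ near $(1,1)$. Thus $x^0=(1,1)$, $z^0=(\chi-1,1)$ is an initial point with the prescribed $\chi$, and $g_0=\chi$.

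*The trajectory.* The point of the trajectory with parameter $\lambda$ minimizes

$$F+\lambda^p\big((\chi-1)u^{-r}+w^{-r}\big)/r$$

over $u,w>0$. Let $\lambda\le\xi/16$, and consider the minimizer with $F_1$ in place of $F$, which exists by coercivity. It satisfies

$$u^p\,\partial_uF_1=(\chi-1)\lambda^p,\qquad \frac{64\kappa}\chi\,\psi'(W-\phi(h))=\lambda^pw^{-p}.$$

The first equation and (3) give $\lambda\le u\le16\lambda$. The second gives $W>\phi(h)\ge-1$, hence $w>\chi/32$, and then

$$0<\psi'(W-\phi(h))<\Big(\frac{2\xi}\chi\Big)^p\frac\chi{64\kappa}<\frac1{16}.$$

Therefore

$$0<W-\phi(h)<1/10.\tag{4}$$

At this point $u\le1/16$ and $w\le5\chi/64$, so $F_0<-\chi/4$, while $F_1>0$. Thus $F=F_1$ nearby, and the point belongs to the trajectory of $F$.

As $\lambda$ decreases from $\xi/16$ to $\xi/512=16\epsilon$, the gap stays larger than $u\,\partial_uF\ge\lambda\chi/16\ge\epsilon g_0$. Meanwhile $h$ passes through all of $[1/32,1/16]$, where $\psi''\ge0.9$. By (4), the quantity $64w/\chi$ moves between values below $2.2$ and values above $3.9$ at least $\omega/(32\pi)-2$ times. Each passage has length greater than $1/2$, which proves the bound.

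*The remaining cases.* The conclusion rests on strict inequalities at finitely many values of $\lambda$. They persist if $\eta\|x-x^0\|^2$ is added to $F$ for a small $\eta>0$. Then $\nabla F$ is a diffeomorphism of $R^2$, and the conjugate $F^*$ is convex and $C^\infty$. Passing to $F^*$ interchanges $x$ and $z$, which handles $\gamma_1<\gamma_2$.

Finally, replace the first variable by the mean of $x_1,\dots,x_{n-1}$ and impose $x_1=\dots=x_{n-1}$. The trajectory lifts by copying that variable and dividing its dual slack equally. This preserves the gap and does not decrease the length. The initial products are $(\chi-1)/(n-1)\ge1$ and $1$, so $\chi$ is preserved too. □

## 4. The lower bound for linear programs

A long trajectory might still admit shortcuts. We now rule these out, using only linear programs of moderate encoding length.

We say that a curve *exchanges* the pair $(i,j)$ on a parameter interval if $x_i\ge2x_j$ and $z_j\ge2z_i$ at one endpoint, while $x_j\ge2x_i$ and $z_i\ge2z_j$ at the other. It has *$E$ exchanges* if a single pair is exchanged on $E$ intervals with disjoint interiors.

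**Theorem 4.1.** *Let $\gamma_1\ne\gamma_2$. There is $K>0$, depending only on $\lceil p\rceil$, with the following property. Let $\theta\ge2$ and $0<\epsilon\le\theta^{-K}$, and let $n,\chi$ be integers with*

$$2p\log_2(\chi/\epsilon)\le n\le\chi.$$

*Then there are a linear program with $n$ variables and an initial point with the given value of $\chi$ such that every continuous curve in $\mathcal N(\theta)$ from the initial point to a point with $x^Tz\le\epsilon g_0$ has at least $\theta^{-K}\Phi-1$ exchanges.*

*The data are rational, with encoding length polynomial in $n$. If $\chi=n$, then $x^0=z^0=e$.*

The construction uses iterated tent maps with weights of ratio about $4$, as in Yarotsky's approximation of the square function [15]. It also uses repeated constraints, as in [7], and an artificial variable and a bounding constraint to center the start, as in [5]. The work lies in scaling these ingredients so that only constant factors are lost.

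### 4.1. Construction of the linear program

Until the last step of the proof, we take $\gamma_1=1$, $\gamma_2=1/p$ and use $N=\chi$ variables. Put $\bar p=\lceil p\rceil\ge2$ and

$$M=\lceil1000\bar p^2\theta^2\rceil,\qquad a=M^{-3\bar p},\qquad\alpha=1-\frac1{3\bar p^2}.$$

Let $\xi$ be the power of $2$ in $[M\epsilon/a,\,2M\epsilon/a)$. Taking $K$ large enough ensures $\xi\le1/16$. Let $d$ be the largest integer such that

$$4^{d+2}\le(2M)^{-p}N\Big(\frac N{M\xi}\Big)^r.\tag{5}$$

Since $\theta\ge2$, both $M$ and $\xi/\epsilon$ are bounded by powers of $\theta$ with exponents depending only on $\bar p$. The maximality of $d$ therefore gives, for a suitable $K=K(\bar p)$,

$$2^d/(192\theta)^2\ge\theta^{-K}\Phi.\tag{6}$$

If $d\le0$, the bound in the theorem is vacuous, so assume $d\ge1$. Define

$$\nu=a\xi^p/2,\qquad\kappa=Na\xi\,4^{-d-2},\qquad H=N-2d-2,$$

$$\delta_k=\alpha^{k-1}/M\quad(1\le k\le d),\qquad R_k=1+\sum_{j=k+1}^d\delta_j,\quad c_k=\kappa(4^k-3^k)\quad(0\le k\le d),$$

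and $\beta_k=1/(N\delta_k)-R_k$ for $1\le k\le d$.

We record the estimates needed below. By (5), $4^{d+2}\le(N/\xi)^p$. Hence $2d+4\le n/2$ and $H\ge N/2$. Bernoulli's inequality gives $\alpha^{2p^2}\ge1/3$. These facts and the definitions yield

$$\sum_k\delta_k\le\frac{0.003}{\theta^2},\qquad\alpha^{-2d}\le(N/\xi)^{1/p},\qquad\kappa\ge2\nu(2M)^p(M/N)^r,\tag{7}$$

$$c_k-4c_{k-1}=\kappa3^{k-1},\qquad4c_d\le\frac{Na\xi}4,\qquad\sum_kc_k\le\frac{Na\xi}{12}.\tag{8}$$

Since $1\le R_k\le2$ and $1/(N\delta_k)\le M\alpha^{-d}/N$, we also have

$$\max\{|\beta_k|,\ 1/(N\delta_k)\}\le\min\{M/\xi,\ M\alpha^{-d}\}.\tag{9}$$

Take free parameters $\tau,u,h_0,\dots,h_{d-1}$, and set

$$h_d=(u-\tau)/\xi,\qquad s_{k,\pm}=h_{k-1}\mp2h_k+R_k+\beta_k\tau\quad(1\le k\le d).$$

Define $x'\in R^{N-1}$ and a constant positive vector $\hat z\in R^{N-1}$ by

$$\begin{aligned}x_\tau&=\tau,&\hat z_\tau&=N/4,\\ x_{u,i}&=u,&\hat z_{u,i}&=a&&(1\le i\le H),\\ x_{k,\pm}&=N\delta_ks_{k,\pm},\qquad&\hat z_{k,\pm}&=c_k/(2N\delta_k)&&(1\le k\le d).\end{aligned}$$

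At $\tau=u=1$ and $h_0=\dots=h_{d-1}=0$ we have $x'=e$. Thus $x'$ ranges over an affine space $e+\mathcal L'$. The last variable is

$$x_*=1+(\hat z-e)^T(x'-e)=N-e^T\hat z-e^Tx'+\hat z^Tx'.\tag{10}$$

Then $x=(x',x_*)$ ranges over an affine space $e+\mathcal L\subset R^N$. Our linear program is

$$\min\ e^Tx\quad\text{s.t.}\quad x\in e+\mathcal L,\quad x\ge0.\tag{LP}$$

It has the form (P) with $\ker A=\mathcal L$ and $b=Ae$. We start at $(x^0,y^0,z^0)=(e,0,e)$, so that $g_0=N$ and $q_i^p=x_i^pz_i$. The dual equation $z-e\perp\mathcal L$ for $z=(z',z_*)$ reads

$$z'-(1-z_*)\hat z-z_*e\perp\mathcal L'.\tag{11}$$

Finally, (8) and (9) give

$$e^T\hat z\le N/4+Na+NaM/12\le3N/8.\tag{12}$$

### 4.2. Properties of the points near the trajectory

The first lemma shows that when the products $x_i^pz_i$ are small, each $h_{k-1}$ is approximately a tent function of $h_k$. It does not assume that $x_*$ is positive.

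**Lemma 4.2.** *Let $x'\in e+\mathcal L'$ and $\zeta\in R^{N-1}$ be positive, and let $0\le\sigma\le\nu(2/N)^p$. Suppose that*

$$\zeta-\hat z-\sigma e\perp\mathcal L',\qquad x_i^p\zeta_i\le\nu\quad\text{for all }i\ne*.$$

*Then*

(i) *the mean $\bar\zeta$ of $\zeta_{u,1},\dots,\zeta_{u,H}$ lies in $[a/2,2a]$;*

(ii) *$u\le\xi$ and $\tau\le4M^{-3}\xi N^{-1/p}$;*

(iii) *$|h_k|\le2$ for $0\le k\le d$, and for $1\le k\le d$,*

$$\min(s_{k,+},s_{k,-})\le\delta_k/2,\qquad\big|h_{k-1}-2|h_k|+R_k\big|\le\delta_k;\tag{13}$$

(iv) *the number $x_*$ given by (10) is at least $N/2$.*

*Proof.* Put

$$\Lambda_k=N\delta_k(\zeta_{k,+}+\zeta_{k,-}),\qquad D_k=N\delta_k(\zeta_{k,+}-\zeta_{k,-}),\qquad\tilde c_k=c_k+2N\delta_k\sigma,$$

and $D_0=0$. By hypothesis, the expression

$$\begin{aligned}(\zeta-\hat z-\sigma e)^Tx'={}&(\zeta_\tau-N/4-\sigma)\tau+H(\bar\zeta-a-\sigma)u\\&+\sum_{k=1}^d\big[(\Lambda_k-\tilde c_k)(h_{k-1}+R_k+\beta_k\tau)-2D_kh_k\big]\end{aligned}$$

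does not depend on the free parameters. The coefficients of $h_{k-1}$, $u$ and $\tau$ therefore vanish, which gives

$$\Lambda_k=\tilde c_k+2D_{k-1},\tag{14}$$

$$H(\bar\zeta-a-\sigma)=\frac{2D_d}\xi,\qquad\zeta_\tau=\frac N4+\sigma-\frac{2D_d}\xi-2\sum_{k=1}^dD_{k-1}\beta_k.\tag{15}$$

By (7), $c_k\le\tilde c_k\le c_k+\kappa$. If $|D_{k-1}|\le2c_{k-1}$, then (14) gives $c_k-4c_{k-1}\le\Lambda_k\le c_k+\kappa+4c_{k-1}$. Since $|D_k|\le\Lambda_k$, induction and (8) yield

$$\kappa3^{k-1}\le\Lambda_k\le2c_k,\qquad|D_k|\le2c_k.\tag{16}$$

Proof of (i). By (8) and (16), $|2D_d/\xi|\le Na/4\le Ha/2$. Since $0\le\sigma\le a/2$, the claim follows from (15).

Proof of (ii). The inequality $u^p\bar\zeta\le\nu$ and (i) give $u\le\xi$. By (8), (9), (15) and (16),

$$\zeta_\tau\ge N/4-Na/4-NaM/12\ge N/8.$$

Thus $\tau^p\le4a\xi^p/N$, and it remains to use $a^{1/p}\le M^{-3}$.

Proof of (iii). By (16), $N\delta_k\zeta_{k,\pm}\ge\kappa3^{k-1}/2$ for at least one sign. For that sign, (7) and $\alpha^{p+r}\ge1/3$ give

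$$s_{k,\pm}^p\le\frac{2\nu}{\kappa3^{k-1}(N\delta_k)^r}\le(2M)^{-p}\big(3\alpha^r\big)^{-(k-1)}\le(\delta_k/2)^p.$$

By (ii), (9) and (7),

$$|\beta_k\tau|\le4M^{-2}\xi N^{-1/p}\alpha^{-d}\le4M^{-2}\alpha^d\le\delta_k/2.$$

Since $0<\min(s_{k,+},s_{k,-})=h_{k-1}-2|h_k|+R_k+\beta_k\tau$, we obtain (13).

By (ii), $|h_d|\le1=R_d$. If $|h_k|\le R_k$, then (13) gives $|h_{k-1}|\le R_k+\delta_k=R_{k-1}$. Hence $|h_k|\le R_k\le2$ for all $k$.

Proof of (iv). We have $s_{k,+}+s_{k,-}\le10$, so $e^Tx'\le N\xi+10N\sum_k\delta_k\le N/8$. Now apply (10) and (12). □

To apply this lemma to (LP), we must show that $z_*$ is small. For a point of $\mathcal F^0$, define

$$Q=(2/\nu)^{1/p}\max_iq_i.$$

**Lemma 4.3.** *Let $(x,y,z)\in\mathcal F^0$ and $Q\le1$. Then $z_*\le1/2$, and the hypotheses of Lemma 4.2 hold with $\zeta=z'/(1-z_*)$ and $\sigma=z_*/(1-z_*)$.*

*Proof.* Put $\nu_i=x_i^pz_i\le\nu/2$. Since $\hat z>0$ and $r>0$, the function

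$$B(w')=\hat z^Tw'+\frac1r\sum_{i\ne*}\nu_iw_i^{-r}$$

has a minimizer $\tilde x'$ among the positive vectors of $e+\mathcal L'$. By its optimality condition, Lemma 4.2 applies to $\tilde x'$ with $\zeta_i=\nu_i\tilde x_i^{-p}$ and $\sigma=0$. Hence $\tilde x_*\ge N/2$.

On the other hand, $x$ minimizes the convex function $e^Tw+\frac1r\sum_i\nu_iw_i^{-r}$ over the positive vectors of $e+\mathcal L$, because its gradient at $x$ is $e-z\perp\mathcal L$. By (10), this function equals $B(w')+\nu_*w_*^{-r}/r$ up to a constant. Therefore

$$B(x')+\frac{\nu_*}rx_*^{-r}\le B(\tilde x')+\frac{\nu_*}r\tilde x_*^{-r}\le B(x')+\frac{\nu_*}r\tilde x_*^{-r}.$$

It follows that $x_*\ge N/2$ and $z_*\le\frac\nu2(2/N)^p\le\frac12$. Dividing (11) by $1-z_*$ completes the proof. □

**Lemma 4.4.** *Let $(x,y,z)\in\mathcal N(\theta)$.*

(i) *If $Q\le1$, then $Q/(8\theta)\le u/\xi\le Q$.*

(ii) *If $x^Tz\le\epsilon N$, then $Q\le0.016/\theta$.*

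*Proof.* Let $Q\le1$. By Lemmas 4.2 and 4.3, the mean $\bar z$ of $z_{u,1},\dots,z_{u,H}$ lies in $[a/4,2a]$. The number $u^p\bar z$ is a mean of some of the $q_i^p$, so

$$\frac a4(\xi Q/\theta)^p\le u^p\bar z\le\frac a4(\xi Q)^p.$$

This proves (i). Since $x^Tz\ge Hu\bar z$, it also gives

$$x^Tz\ge\frac{Na\xi}{64\theta}\,Q.\tag{17}$$

Inequality (17) holds for $Q>1$ as well. Indeed, run system (1) from the given point for time $\ln Q$. By Theorem 2.1, this leads to a point of $\mathcal N(\theta)$ with $Q=1$, where (17) is known. By Lemma 2.2, the gap has been divided by at least the original value of $Q$.

As $a\xi\ge M\epsilon$, a point with $x^Tz\le\epsilon N$ has $Q\le64\theta/M\le0.016/\theta$. □

### 4.3. The number of steps

*Proof of Theorem 4.1.* Consider a curve as in the theorem for (LP). It starts with $Q>1$ and, by Lemma 4.4, ends with $Q\le0.016/\theta$. Let $I$ be the parameter interval from the last time at which $Q=1$ to the end. By Lemma 4.3, the conclusions of Lemma 4.2 hold throughout $I$.

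By Lemma 4.4(i) and Lemma 4.2(ii), we have $h_d\ge1/(8\theta)-4M^{-3}$ at the beginning of $I$ and $h_d\le0.016/\theta$ at its end. These two values differ by at least $0.1/\theta$.

*Counting the folds.* We define partitions $\Pi_d,\dots,\Pi_0$ of $I$, starting from $\Pi_d=\{I\}$. Call an interval of $\Pi_k$ *crossing* if $h_k>\theta\delta_k$ at one endpoint and $h_k<-\theta\delta_k$ at the other. Obtain $\Pi_{k-1}$ by cutting each crossing interval at a zero of $h_k$. If $E_k$ is the number of crossing intervals of $\Pi_k$, then

$$E_k\le|\Pi_k|\le2^{d-k},\qquad|\Pi_0|=1+\sum_{k=1}^dE_k.$$

Let $S_k$ be the sum of the absolute increments of $h_k$ over the intervals of $\Pi_k$. On a noncrossing interval, replacing $h_k$ by $|h_k|$ lowers the absolute increment by at most $2\theta\delta_k$. On a crossing interval, the absolute increments of $|h_k|$ over the two pieces add up to that of $h_k$. Hence (13) gives

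$$S_{k-1}\ge2\big(S_k-2\theta\delta_k|\Pi_k|\big)-2\delta_k|\Pi_{k-1}|\ge2S_k-4\theta\delta_k2^{d-k+1}.$$

Using $S_d\ge0.1/\theta$ and (7), we get

$$S_0\ge2^d\Big(S_d-4\theta\sum_k\delta_k\Big)\ge\frac{2^d}{12\theta}.$$

Since $|h_0|\le2$, this implies $|\Pi_0|\ge2^d/(48\theta)$.

Let $E=\max_kE_k$. Then $E_k\le\sqrt{E\,2^{d-k}}$, so $|\Pi_0|\le4\sqrt{(E+1)2^d}$. Together with (6), this yields

$$E+1\ge2^d/(192\theta)^2\ge\theta^{-K}\Phi.$$

*Crossing intervals are exchanges.* If $h_k>\theta\delta_k$, then $s_{k,-}=s_{k,+}+4h_k>4\theta\delta_k$, and (13) gives $s_{k,+}\le\delta_k/2$. Thus $x_{k,-}\ge8\theta x_{k,+}$. Membership in $\mathcal N(\theta)$ then implies $z_{k,+}\ge8^pz_{k,-}$. If $h_k<-\theta\delta_k$, the two indices change roles. So the pair $\big((k,+),(k,-)\big)$ is exchanged on every crossing interval of $\Pi_k$, and the curve has $E$ exchanges.

*The remaining cases.* Since $n\ge2d+3$, we may merge $\chi-n+1$ of the $H$ equal variables into one variable with cost $\chi-n+1$. The new program has $n$ variables. Its initial point has $x^0=e$ and $z^0$ equal to the cost vector, so it has the prescribed value of $\chi$. A primal-dual curve of the new program lifts to (LP) by copying the merged variable and dividing its dual slack equally. The lift preserves the gap and the values $q_i$, so the bound carries over.

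If $\gamma_1<\gamma_2$, interchange the primal and dual programs. That is, minimize $(x^0)^Tx$ over the nonnegative vectors of $z^0+(\ker A)^\perp$. This interchanges $x$ and $z$, and it preserves $\chi$, the gap and the exchanges.

Finally, $d$, $\bar p$, $\log M$, $\log\chi$ and $\log(1/\xi)$ are all $O(n)$. The coefficients of the parametrization are therefore rational numbers of size polynomial in $n$, and Gaussian elimination produces $A$ and $b$ of polynomial size. □

The theorem applies to higher-order methods and to purely primal methods as well.

**Corollary 4.5.** *For the program of Theorem 4.1, the following hold.*

(i) *If the $x$-part or the $z$-part of a curve as in that theorem consists of $J$ polynomial arcs of degree at most $l$, then $J\ge\theta^{-K}\Phi/(l+1)$.*

(ii) *The same bound holds for a continuous primal curve that starts at $x^0$ and consists of $J$ such arcs, provided that each of its points can be completed to a point of $\mathcal N(\theta/2)$, and its endpoint to one with gap at most $\epsilon g_0$.*

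*Proof.* On each exchange interval, $x_i-x_j$ changes sign strictly. At most $J-1$ of these intervals contain a breakpoint in their interior, and each arc contains at most $l$ of the others. Hence $E+1\le(l+1)J$. The same argument applies to $z_i-z_j$, which proves (i).

For (ii), observe that for fixed $x$, the set of $(y,z)$ with $(x,y,z)\in\mathcal N(\theta)$ is convex. A completion in $\mathcal N(\theta/2)$ at one point of the curve remains a completion in $\mathcal N(\theta)$ at nearby points. A partition of unity therefore gives a continuous completion in $\mathcal N(\theta)$ with the prescribed values at the two endpoints, and (i) applies. □

We now combine the bounds. Let $J(n,\epsilon,\theta)$ be the worst case, over linear programs with $n$ variables and centered initial points, of the least number of segments of a polygonal curve in $\mathcal N(\theta)$ from the initial point to a gap of at most $\epsilon g_0$.

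**Theorem 4.6.**

(i) *Fix $\gamma_1\ne\gamma_2$ and $\theta\ge2$. For $\epsilon\le\theta^{-K}$ and $n\ge2p\log_2(n/\epsilon)$,*

$$J(n,\epsilon,\theta)=\Theta\big(\sqrt n\,(n/\epsilon)^{r/2}\big).$$

(ii) *Fix $\gamma_1\ne\gamma_2$. There is $c>0$ such that, for all large $n$, some linear program with $n$ variables, polynomial encoding length and $x^0=z^0=e$ requires at least $2^{cn}$ segments to reach the gap $2^{-n}$ within $\mathcal N(2^{cn})$.*

(iii) *Let $K$ be the constant of Theorem 4.1 for $\lceil p\rceil=2$. There are absolute constants $c',C'>0$ such that, for $0<r\le1$, $n\ge64$ and $K\le L\le n/8$,*

$$c'\sqrt n\,2^{rL/2}\le J(n,2^{-L},2)\le C'nL\,2^{rL/2}.$$

*In this range, the number of steps is polynomial in $n$ if and only if $rL=O(\log n)$.*

*Proof.* Part (i) follows from Theorem 2.5 and Corollary 4.5 with $\chi=n$ and $l=1$.

For (ii), apply Corollary 4.5 with $\epsilon=n2^{-n/(2p)}$, $\theta=2^{cn}$ and $c=\min(r,1)/(8p(K+1))$. For large $n$ we have $\epsilon\le\theta^{-K}$ and $\epsilon n\ge2^{-n}$, while $\Phi\ge2^{rn/(4p)}$.

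In (iii), $2p\log_2(n2^L)\le4\log_2n+n/2\le n$, so Corollary 4.5 gives the lower bound. The upper bound follows from Theorem 2.5, because $C$ is bounded for $p\le2$ and $\Psi(\epsilon/C)\le n\,(C/\epsilon)^{r/2}\ln(C/\epsilon)$. □

## 5. Conclusions

With $\gamma_1<\gamma_2$, the trajectories of [1] converge without strict complementarity or analyticity. We have shown that any fixed asymmetry replaces the familiar bound $\sqrt n\log(1/\epsilon)$ by $\sqrt n\,(n/\epsilon)^{r/2}$. For small $\epsilon$, this order is exact for the length of the trajectory of a smooth convex program in every dimension $n\ge3$. It is also exact for the number of path-following steps in linear programming when $n\ge2p\log_2(n/\epsilon)$.

The step bound concerns methods that remain in a neighborhood $\mathcal N(\theta)$, and it does not restrict methods that leave the trajectory altogether. We have also not determined the exact number of steps for linear programs with $n$ much smaller than $\log(1/\epsilon)$.
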